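# The Rank Created by Tensor Correlated Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor correlated total variation (TCTV) encodes low-rankness and local smoothness in one convex regularizer. Its theory has concentrated on recovery errors and leaves open whether its output has low rank. We determine how much rank TCTV denoising can create. For $n\times n\times n$ inputs of tubal rank at most $r$, the largest tubal rank of the output is $\Theta(\sqrt{rn})$, and the largest average rank is $\Theta(r\log(2n/r))$. The logarithm is due to the constant vector, which differences do not see: for inputs with zero spatial means and $3\le r<n$, the largest average rank drops to $\Theta(r\log\log(16n/r))$. These results hold for every regularization parameter, under the Fourier transform with periodic differences in the third mode. The upper bounds rest on a dimension-free inequality showing that all but a few directions in the singular subspaces of the output are smooth. The same inequality gives a sharp bound for noisy inputs.

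## Introduction

Hyperspectral images and videos tend to be both low-rank and locally smooth. Building on a matrix regularizer of Peng et al. (2022), Liu et al. (2023) and Wang et al. (2023) proposed to capture both properties by the Tensor Correlated Total Variation
$$\|\mathcal X\|_{\rm TCTV}=\sum_{i=1}^3\|\nabla_i\mathcal X\|_{\star},\tag{1}$$
where $\nabla_i$ is the difference along mode $i$ and $\|\cdot\|_\star$ is the Tensor Nuclear Norm (TNN). Liu et al. recover a tensor by minimizing $\frac12\|y-\mathcal A(\mathcal X)\|_2^2+\tau\|\mathcal X\|_{\rm TCTV}$. Taking $\mathcal A$ to be the identity isolates the effect of the regularizer:
$$\operatorname{prox}_\tau(\mathcal Y)=\arg\min_{\mathcal X}\ \tfrac12\|\mathcal X-\mathcal Y\|_F^2+\tau\|\mathcal X\|_{\rm TCTV}.\tag{2}$$

Each parent of TCTV preserves the structure that it promotes. Nuclear norm denoising thresholds singular values, so it never increases rank (Cai, Candès, and Shen 2010). Total variation denoising of a bounded function of bounded variation creates no new jumps (Caselles, Chambolle, and Novaga 2007). For an input of tubal rank $r$, we therefore ask three questions about model (2):

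- How large can the tubal rank of the output be?
- How large can its average rank be?
- What do the created components look like?

We answer the first two up to absolute constants. The worst tubal rank is of order $\sqrt{rn}$, the geometric mean of the input rank and full rank. Thus an input of tubal rank one can yield tubal rank of order $\sqrt n$, but no more. The worst average rank exceeds $r$ by a logarithmic factor, and centering the data reduces this to a doubly logarithmic factor. For the third question, the singular values of the difference operator on each singular subspace of the output decay at least like $r/j$, independently of $n$ and $\tau$.

**Related work.** Wang et al. (2023, Remark 1) argue that TCTV promotes low rank because a tensor and its gradients have comparable ranks. That comparison does not bound the rank of a minimizer, and neither do the error bounds of Liu et al. (2023) and Cao et al. (2026). The closest result is the bound of McRae (2024) on the solution rank of the matrix LASSO, which concerns one unweighted nuclear norm. Representer theorems (Boyer et al. 2019) bound a number of atoms by the number of measurements, which gives nothing for (2). We know of no earlier nontrivial upper or lower bound for our problem.

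Our proofs borrow several classical tools. Lemma 2 is Matsaev's weak-type inequality (see Gohberg and Krein 1970), which we reprove with an explicit constant. The positive quadrature in Lemma 3 follows the duality method of Mhaskar, Narcowich, and Ward (2001). Identity (12) is an instance of the simultaneous factorization idea of Pisier and Shlyakhtenko (2002, Proposition 1.7); see also Xu (2006, Proposition 2.3). The blocks in Lemma 7 are finite Livšic-type triangular models.

## Notations and Preliminaries

### Notations

Tensors are real and of size $n\times n\times n$, with $n\ge2$. For a complex matrix $A$, we write $A^*$ for its adjoint, $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for its singular values, and $\|A\|$, $\|A\|_F$, $\|A\|_*$ for its spectral, Frobenius and nuclear norms. We put $\operatorname{Re}A=(A+A^*)/2$ and denote the Euclidean norm of a vector by $|u|$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

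### Difference Matrices

In modes 1 and 2 we use a forward difference matrix $D$, which may be the $(n-1)\times n$ one or the circulant one. In mode 3 we use the circulant one, as Wang et al. (2023) do. Liu et al. (2023) omit its wrap-around row, in which case $\nabla_3$ mixes the Fourier slices.

Write $D^TD=Q\Lambda^2Q^T$, with $Q$ real orthogonal and $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_{n-1})$. For the two choices of $D$, $\lambda_k$ equals $2\sin(\pi k/2n)$ and $2\sin(\pi\lceil k/2\rceil/n)$, respectively. In both cases $\lambda_0=0$ belongs to the constant vector, and
$$2k/n\le\lambda_k\le2,\qquad 0\le\lambda_{k+1}-\lambda_k\le2\pi/n,\qquad\lambda_{n-1}\ge\sqrt2.\tag{3}$$
Hence the following holds for every integer $b\ge1$.

**(G)** Every open subinterval of $(0,\sqrt2)$ of length at least $7b/n$ contains $b$ distinct values $\lambda_k$.

### Reduction to Fourier Slices

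Let $\bar X^{(0)},\dots,\bar X^{(n-1)}$ be the frontal slices of the unnormalized discrete Fourier transform of $\mathcal X$ along mode 3.

**Definition 1.** The TNN, tubal rank and average rank are
$$\|\mathcal X\|_\star=\frac1n\sum_l\|\bar X^{(l)}\|_*,\quad \operatorname{rank}_t\mathcal X=\max_l\operatorname{rank}\bar X^{(l)},\quad \operatorname{rank}_a\mathcal X=\frac1n\sum_l\operatorname{rank}\bar X^{(l)}.$$
A tensor is *centered* if all its sums along mode 1 and along mode 2 vanish.

For $0\le\mu\le2$ and complex $n\times n$ matrices, set
$$f_\mu(X)=\|DX\|_*+\|XD^T\|_*+\mu\|X\|_*,\qquad P_\mu(Y)=\arg\min_X\tfrac12\|X-Y\|_F^2+f_\mu(X).$$
The minimizer is unique by strong convexity.

**Lemma 1.** *The $l$-th Fourier slice of $\operatorname{prox}_\tau(\mathcal Y)$ is $\tau P_{\mu_l}(\bar Y^{(l)}/\tau)$, where $\mu_l=2\sin(\pi l/n)$.*

*Proof.* The operator $\nabla_3$ multiplies slice $l$ by a scalar of modulus $\mu_l$. By Parseval's identity, the objective in (2) is the average over $l$ of $\frac12\|\bar X^{(l)}-\bar Y^{(l)}\|_F^2+\tau f_{\mu_l}(\bar X^{(l)})$. The separate minimizers define a real tensor, because $\mu_l=\mu_{n-l}$ and $P_\mu$ commutes with conjugation. ∎

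## Main Theoretical Guarantees

We first state an inequality valid for every input and then give the worst-case ranks. The theorems are proved in the Supplementary Material below. Constants are not optimized.

### Smoothness of the Singular Subspaces

**Theorem 1.** *Let $\tau>0$ and $\mathcal X=\operatorname{prox}_\tau(\mathcal Y)$. Suppose $\bar X^{(l)}$ has rank $R\ge1$ and compact SVD $U\Sigma V^*$. Put*
$$N=\sum_{j=1}^R\min\{1,\sigma_j(\bar Y^{(l)})/\tau\}.$$
*Then*
$$\max\{\sigma_j(DU),\sigma_j(DV)\}\le 208N/j\qquad(1\le j\le R),\tag{4}$$
$$R^2\le1+416\,nN,\qquad \mu_lR\le26N.\tag{5}$$

If $\operatorname{rank}_t\mathcal Y\le r$, then $N\le r$. By (4), the column space of each output slice has a subspace of codimension $j-1$ on which $|Du|\le(208r/j)|u|$. So whatever rank TCTV creates lies in smooth directions, even if the input is not smooth. The rank is bounded because smooth directions are scarce.

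### Sharp Worst-Case Ranks

**Theorem 2.** *For every $\tau>0$ and every integer $1\le r\le n$,*
$$\max_{\operatorname{rank}_t\mathcal Y\le r}\operatorname{rank}_t\operatorname{prox}_\tau(\mathcal Y)\asymp\sqrt{rn},\tag{6}$$
$$\max_{\operatorname{rank}_t\mathcal Y\le r}\operatorname{rank}_a\operatorname{prox}_\tau(\mathcal Y)\asymp r\log\frac{2n}r.\tag{7}$$

Both spatial terms are needed to create rank. Without $\|XD^T\|_*$, projecting the rows of $X$ onto the row space of $Y$ would not increase the objective, and the rank could not grow.

The examples for (6) are constant along mode 3. Averaging along that mode shows that their minimizers are constant too. Hence the lower bound in (6) also holds for the cosine transform and for non-periodic $\nabla_3$.

**Theorem 3.** *For every $\tau>0$ and every integer $3\le r\le n-1$,*
$$\max_{\substack{\operatorname{rank}_t\mathcal Y\le r\\ \mathcal Y\text{ centered}}}\operatorname{rank}_a\operatorname{prox}_\tau(\mathcal Y)\asymp r\log\log\frac{16n}r.\tag{8}$$
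*The upper bound also holds for $r=1,2$.*

The kernel of $D$ is one-dimensional, yet it accounts for the whole gap between (7) and (8), however large $r$ is. Centering does not improve (6), whose examples are centered when $r<n$.

## Applications

### Application to Noisy Data

**Corollary 1.** *Let $\mathcal Y=\mathcal X_0+\mathcal E$, where $\operatorname{rank}_t\mathcal X_0\le r$, $r\ge1$ and $\max_l\|\bar E^{(l)}\|\le\eta\tau$. Then*
$$\operatorname{rank}_t\operatorname{prox}_\tau(\mathcal Y)\le\min\{n,\ 21\sqrt{rn}+416\,\eta n\},$$
*and this is sharp up to an absolute factor.*

*Proof.* Here $N\le r+\eta R$, so (5) gives $R^2\le417nr+416\eta nR$, which implies the bound. The term $\sqrt{rn}$ is necessary by (6). For the other term, take $\mathcal X_0=0$ and $\bar E^{(0)}=\eta\tau I$. The output slice is $\tau Q(\eta I-2\Lambda)_+Q^T$, whose rank is at least $\min\{n,\eta n/4\pi\}$ by (3). ∎

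### Application to Factorized Solvers

Factorization methods restrict the unknown to a preset tubal rank $k$. By (6), the smallest $k$ for which the restricted version of (2) has the original solution, for all inputs of tubal rank at most $r$, is of order $\sqrt{rn}$. It is much cheaper to let the rank depend on the frequency. By (5), rank $\min\{21\sqrt{rn},26r/\mu_l\}$ suffices in slice $l$. This requires $O(rn^2\log(2n/r))$ parameters in place of order $r^{1/2}n^{5/2}$.

## Conclusions and Future Work

TCTV denoising does not preserve tubal rank, but the rank it creates is smooth and obeys the sharp laws (6)–(8). These are worst-case laws, and typical inputs may behave better. We have not settled the upper bounds when $\nabla_3$ mixes the transformed slices, or the lower bound in (8) for $r\le2$. The rank of solutions under compressive measurements also remains to be determined.

## Supplementary Material

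By scaling, we take $\tau=1$ throughout.

### Proof of Theorem 1

**Lemma 2.** *If a square matrix $K$ has real spectrum, then $\sigma_j(K)\le8\|\operatorname{Re}K\|_*/j$ for all $j$.*

*Proof.* By Schur's theorem, assume that $K$ is upper triangular. For Hermitian $H$, let $\mathcal T(H)$ be the unique upper triangular matrix with real diagonal and real part $H$. Then $K=\mathcal T(H_+)-\mathcal T(H_-)$, where $H_\pm$ are the positive and negative parts of $\operatorname{Re}K$.

Let $H\succeq0$, $A=\mathcal T(H)$, $t>0$ and $B=A(tI+A)^{-1}$. For $y=(tI+A)x$,
$$\operatorname{Re}\langle By,y\rangle=t\langle Hx,x\rangle+|Ax|^2\ge|By|^2 .$$
Therefore $\|B\|_F^2\le\operatorname{tr}B=\sum_iH_{ii}/(t+H_{ii})\le\operatorname{tr}H/t$.

If $A$ has $k$ singular values above $t$, then $|Ax|\ge t|x|$ on a $k$-dimensional subspace. There $|y|\le2|Ax|=2|By|$, so $k/4\le\|B\|_F^2\le\operatorname{tr}H/t$. Applying this to $H_\pm$ shows that $K$ has at most $4\|\operatorname{Re}K\|_*/t$ singular values above $2t$. Now let $2t\uparrow\sigma_j(K)$. ∎

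Write $Y=\bar Y^{(l)}$, $\mu=\mu_l$ and $X=P_\mu(Y)=U\Sigma V^*$. Optimality gives
$$Y-X=D^TW_1+W_2D+\mu W_3,$$
where $W_1,W_2,W_3$ are subgradients of the nuclear norm at $DX$, $XD^T$ and $X$. Every subgradient $W$ at a matrix $A$ satisfies $A^*W=(A^*A)^{1/2}$ and $WA^*=(AA^*)^{1/2}$. Put $T_1=U^*D^TW_1V$ and $T_2=U^*W_2DV$. Then
$$U^*YV=T_1+T_2+\Sigma+\mu I,\qquad T_1=\Sigma^{-1}S_1,\qquad T_2=S_2\Sigma^{-1},\tag{9}$$
where $S_1=(\Sigma U^*D^TDU\Sigma)^{1/2}$ and $S_2=(\Sigma V^*D^TDV\Sigma)^{1/2}$. In particular, $T_1T_1^*=U^*D^TDU$ and $T_2^*T_2=V^*D^TDV$. So $T_1$ and $T_2$ have the singular values of $DU$ and $DV$, and $\|T_i\|\le2$.

*Removing the large singular values.* Let $q$ be the number of $j\le R$ with $\sigma_j(Y)>1$. By (9) and Weyl's inequality, $\Sigma_{jj}\le7$ for $j>q$. Obtain $\Sigma'$ from $\Sigma$ by setting its first $q$ entries to zero, and put
$$M=\Sigma'+\mu I,\qquad G=T_1+T_2+M.$$
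Then $\mu I\preceq M\preceq9I$, $\|G\|\le13$ and $\operatorname{rank}(G-U^*YV)\le q$. We bound the first $2q$ singular values of $G$ by 13 and the others by $\sigma_j(G)\le\sigma_{j-q}(Y)$. This gives
$$\|G\|_*\le26q+\sum_{q<j\le R}\sigma_j(Y)\le26N.\tag{10}$$

*A matrix with real spectrum.* Let
$$K=\begin{pmatrix}0&T_1+M\\T_2^*&0\end{pmatrix},\qquad\text{so that}\qquad\operatorname{Re}K=\frac12\begin{pmatrix}0&G\\G^*&0\end{pmatrix}.$$
Every eigenvalue of $K^2$ is an eigenvalue of
$$T_2^*(T_1+M)=(\Sigma^{-1}S_2\Sigma^{-1})(S_1+\Sigma M).$$
This is a product of two positive semidefinite matrices, so its eigenvalues are nonnegative and $K$ has real spectrum. Lemma 2 and (10) give $\sigma_j(T_2)\le\sigma_j(K)\le208N/j$. Attaching $M$ to $T_2$ instead gives the same bound for $T_1$. This proves (4).

By Cauchy interlacing and (3), $\sigma_j(DV)\ge\lambda_{R-j}\ge2(R-j)/n$. Hence $j(R-j)\le104nN$, and $j=\lceil R/2\rceil$ gives the first inequality in (5). Finally, $\operatorname{tr}T_i\ge0$ by (9), so $\mu R\le\operatorname{tr}G\le26N$. ∎

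### Upper Bounds in Theorems 2 and 3

Let $R_l$ be the rank of output slice $l$, and let $l'=\min\{l,n-l\}$. Then $4l'/n\le\mu_l\le2\pi l'/n$. Since $N\le r$, (5) gives
$$R_l\le21\sqrt{rn},\qquad R_l\le7rn/l'\quad(l\ne0).\tag{11}$$
The first inequality is the upper bound in (6). Using it for $l'\le\sqrt{rn}$, and the second for the other slices, gives $\sum_lR_l\lesssim rn\log(2n/r)$. This is the upper bound in (7).

Now let $\mathcal Y$ be centered, put $L=\log(16n/r)$, and fix a slice with $\mu>0$ and $R\ge1$. Let $\Pi$ be the orthogonal projection that removes constants, so that $Y=\Pi Y\Pi$. Replacing $X$ by $\Pi X\Pi$ does not increase the objective, hence $X=\Pi X\Pi$. Interlacing on the range of $\Pi$ shows that $T_i$ is invertible with $\sigma_j(T_i^{-1})\le n/(2j)$. Thus $\sigma_j(I+T_i^{-1}M)\le6n/j$.

We estimate in two ways the determinant of
$$\Gamma=(I+T_1^{-1}M)(I+T_2^{-1}M)=I+T_1^{-1}GT_2^{-1}M .$$
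Since $\operatorname{rank}G\le2r$, at most $k=\min\{2r,R\}$ eigenvalues of $\Gamma$ differ from 1. The product inequalities of Weyl and Horn give
$$|\det\Gamma|\le\prod_{j\le k}(6n/j)^2\le(6en/k)^{2k}\le e^{4rL}.$$

On the other hand, by (9) each $T_i^{-1}M$ is similar to a product of two positive definite matrices. The $2R$ eigenvalues $a_1,\dots,a_{2R}$ of these two matrices are therefore positive. We have $\det M\ge\mu^R$, and $|\det T_i|\le(208er/R)^R$ by (4). So the geometric mean of the $a_i$ is at least $a=\mu R/(566r)$, and $a\le1$ by (5). Convexity of $x\mapsto\log(1+e^x)$ yields
$$\log\det\Gamma=\sum_i\log(1+a_i)\ge2R\log(1+a)\ge Ra.$$
Comparing the two estimates gives $R\le48r\sqrt{L/\mu}$.

By this bound, the slices with $1\le l'\le n/L$ contribute $O(rn)$ to $\sum_lR_l$. By (11), those with $l'>n/L$ contribute $O(rn\log L)$. Slice 0 contributes at most $n$. This proves the upper bound in (8). ∎

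### Rank-One Inputs with High-Rank Outputs

From now on we conjugate by $Q$, so that $f_\mu(X)=\|\Lambda X\|_*+\|X\Lambda\|_*+\mu\|X\|_*$. Centered slices are those whose row and column of index 0 vanish.

Deleting the off-diagonal blocks of $X$, for any partition of the indices, does not increase $f_\mu$. Hence $P_\mu$ acts block by block on block diagonal inputs. In particular, it preserves being supported on $J\times J$ for an index set $J$.

The first construction imitates the inequality $u(0)^2\le2\|u'\|_2\|u\|_2$ on the half-line, for which every decaying exponential is extremal. We build a discrete version with many extremals.

**Lemma 3.** *Let $s>0$ and let $R$ be an integer with $1\le R\le1/(48s)$. Let $\Xi\subset(0,\infty)$ be finite, with every point of $[0,1]$ within distance $s^2$ of $\Xi$. Then there are points $s=s_1<\dots<s_R$ and weights $v_\xi\ge0$, at least $2R$ of them positive, such that*
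$$F(t)=\sum_{\xi\in\Xi}\frac{v_\xi\,t}{\xi^2+t^2}\le1\qquad(t>0),$$
*with equality exactly at $s_1,\dots,s_R$.*

*Proof. Step 1: a positive quadrature.* Define nodes $\theta_\xi=2\arctan(\xi/s)$. This map is $(2/s)$-Lipschitz and sends 1 to within $2s$ of $\pi$. So every point of $[0,\pi]$ is within $4s\le1/(12R)$ of a node.

Let $\phi$ be a cosine polynomial of degree at most $6R$ that is nonnegative at the nodes, and let $\phi_-$ be its negative part. Integrating $\phi'$ from the nearest node and using Bernstein's inequality in $L^1$, we get
$$\int_0^\pi\phi_-\le\frac1{12R}\int_0^\pi|\phi'|\le\frac12\int_0^\pi|\phi|.$$
Thus $\int_0^\pi\phi\ge0$. By Farkas' lemma, there are $\omega_\xi\ge0$ with $\sum_\xi\omega_\xi\phi(\theta_\xi)=\frac1\pi\int_0^\pi\phi$ for all cosine polynomials of degree at most $6R$. More than $3R$ of these weights are positive, since otherwise $\prod_{\omega_\xi>0}(\cos\theta-\cos\theta_\xi)^2$ would violate this identity.

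*Step 2: one flat maximum.* Set $v_\xi=\omega_\xi(1-\cos2R\theta_\xi)(s^2+\xi^2)/s$. The middle factor has only $R-1$ zeros in $(0,\pi)$, so at least $2R$ of the $v_\xi$ are positive. With $\rho=(s-t)/(s+t)$, the Poisson kernel satisfies
$$p_\rho(\theta_\xi)=\frac{1-\rho^2}{1-2\rho\cos\theta_\xi+\rho^2}=\frac{t(s^2+\xi^2)}{s(t^2+\xi^2)} .$$
Hence $F(t)=\sum_\xi\omega_\xi(1-\cos2R\theta_\xi)p_\rho(\theta_\xi)$. Expanding $p_\rho=1+2\sum_{m\ge1}\rho^m\cos m\theta$ and using the quadrature gives $F=1-\rho^{2R}+O(\rho^{2R+1})$. So $F-1$ has a zero of order exactly $2R$ at $t=s$.

For $\rho\ne0$, put $c_m=(\rho^m+\rho^{-m})/2$. As a polynomial in $\cos\theta$, $c_m-\cos m\theta$ vanishes at $c_1$. Hence $(c_m-\cos m\theta)p_\rho(\theta)$ is a cosine polynomial of degree $m-1$, and its mean is $c_m-\rho^m$.

Let $x=\rho^{2R}$ and $A=\sum_\xi\omega_\xi p_\rho(\theta_\xi)$. The quadrature with $m=2R$ and with $m=4R$ gives, respectively,
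$$F=1-x+\frac{(1-x)^2}{2x}(1-A),\qquad (c_{4R}+1)A\ge c_{4R}-x^2 .$$
The second relation says that $1-A\le2x^2/(1+x^2)$. Substituting it into the first gives $F\le1-2x^2/(1+x^2)<1$ for $t\neq s$.

*Step 3: splitting the maximum.* Choose $2R$ nodes with $v_\xi>0$. A nonzero combination of their functions $t/(\xi^2+t^2)$ has at most $2R-1$ positive zeros, counted with multiplicity. Hermite interpolation by these functions at $2R$ positive points is therefore uniquely solvable. Written in divided differences, its solution is continuous in the points.

Take $s=s_1<\dots<s_R$ close to $s$, and correct these $2R$ weights so that $F-1$ has a double zero at every $s_j$. The correction tends to zero as $s_R\to s$, so the weights stay positive. By Rouché's theorem, the corrected $F-1$ has exactly $2R$ zeros in a fixed small disc about $s$, and these are the prescribed ones. On the rest of the positive axis it stays negative, because the original $F$ has supremum less than 1 there and the correction is uniformly small. It does not change sign at a double zero, so the lemma follows. ∎

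Put $c(u)=f_\mu(uu^T)=2|\Lambda u||u|+\mu|u|^2$.

**Lemma 4.** *Let $g\in\mathbb R^J$ satisfy $\langle g,u\rangle^2\le c(u)$ for all $u\in\mathbb R^J$. Suppose equality holds exactly on $R$ lines, spanned by linearly independent vectors $u_j$ with $\langle g,u_j\rangle\ne0$. Then some real rank-one $Y$ supported on $J\times J$ has $\operatorname{rank}P_\mu(Y)\ge R$.*

*Proof.* If $Y$ is real positive semidefinite, then so is $X=P_\mu(Y)$. Indeed, $X$ is real symmetric by uniqueness. Replacing it by $(X^2)^{1/2}$ preserves $f_\mu(X)$ and $\|X\|_F$ and does not decrease $\langle X,Y\rangle$.

Next, every real $Z\succeq0$ has a decomposition
$$Z=\sum_iw_iw_i^T,\qquad f_\mu(Z)=\sum_ic(w_i).\tag{12}$$
To see this, write $Z=WW^T$ with $W$ of full column rank. Then $(Z\Lambda^2Z)^{1/2}=W\Delta W^T$ for some $\Delta\succeq0$, which we make diagonal by multiplying $W$ on the right by an orthogonal matrix. Squaring gives $\Delta W^TW\Delta=W^T\Lambda^2W$, so the columns satisfy $|\Lambda w_i|=\Delta_{ii}|w_i|$. Hence $\|\Lambda Z\|_*=\operatorname{tr}W\Delta W^T=\sum_i|\Lambda w_i||w_i|$, which proves (12).

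Let $e(Z)=f_\mu(Z)-g^TZg$ for $Z\succeq0$ supported on $J\times J$. By (12), $e(Z)\ge0$, and $e(Z)=0$ forces $Z\in\mathcal S=\operatorname{span}\{u_ju_j^T\}$. The matrix $Z_0=\sum_ju_ju_j^T$ has rank $R$, and $e(Z_0)=0$ by the triangle inequality.

Choose $h\in\mathbb R^J$ with $2\langle g,u_j\rangle\langle h,u_j\rangle=u_j^TZ_0u_j$ for all $j$. Then $Z_0$ is the orthogonal projection of $H=gh^T+hg^T$ onto $\mathcal S$. For $\varepsilon>0$, let
$$Y_\varepsilon=(g+\varepsilon h)(g+\varepsilon h)^T,\qquad Z_\varepsilon=P_\mu(Y_\varepsilon)/\varepsilon,\qquad H_\varepsilon=H+\varepsilon hh^T .$$
Comparing the objective at $\varepsilon Z_\varepsilon$ and at $\varepsilon Z_0$ gives
$$\tfrac12\|Z_\varepsilon-H_\varepsilon\|_F^2+e(Z_\varepsilon)/\varepsilon\le\tfrac12\|Z_0-H_\varepsilon\|_F^2 .$$
So $Z_\varepsilon$ stays bounded as $\varepsilon\downarrow0$, and every limit point $Z$ satisfies $e(Z)=0$ and $\|Z-H\|_F\le\|Z_0-H\|_F$. Hence $Z_\varepsilon\to Z_0$, and $\operatorname{rank}Z_\varepsilon\ge R$ for small $\varepsilon$. ∎

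**Lemma 5.** *(i) Let $0<s\le1/48$. Suppose the $\lambda_k$, $k\in J$, are positive and distinct, and every point of $[0,1]$ is within $s^2$ of one of them. Then some real rank-one $Y$ supported on $J\times J$ has $\operatorname{rank}P_0(Y)\ge\lfloor1/(48s)\rfloor$.*

*(ii) If $5n^{-1/4}\le\mu\le1/24$, then some real rank-one $Y$ has $\operatorname{rank}P_\mu(Y)\ge\lfloor1/(24\mu)\rfloor$.*

*Proof.* For $t>0$ and a vector $g$ to be chosen, define
$$q_t(u)=\sum_k\Big(\frac{\lambda_k^2}t+t+\mu\Big)u_k^2,\qquad u(t)_k=\frac{g_k}{\lambda_k^2+t^2+\mu t},\qquad\Phi(t)=t\langle g,u(t)\rangle .$$
We have $c(u)\le q_t(u)$, with equality at $t=|\Lambda u|/|u|$ when $\Lambda u\ne0$. By Cauchy–Schwarz, $\langle g,u\rangle^2\le\Phi(t)q_t(u)$, with equality exactly for $u$ parallel to $u(t)$. So if $\Phi\le1$, then $\langle g,u\rangle^2\le c(u)$ whenever $\Lambda u\neq0$, with equality exactly on the lines of those $u(t)$ for which $\Phi(t)=1$.

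(i) Apply Lemma 3 with $\xi_k=\lambda_k$ and $R=\lfloor1/(48s)\rfloor$, and take $g_k^2=v_{\xi_k}$. Then $\Phi=F$. The vectors $u(s_j)$ are independent, because at least $R$ of the $g_k$ are nonzero and Cauchy matrices are invertible. Lemma 4 applies.

(ii) Let $s=\mu/2$. Let $J$ consist of 0 and one index for each distinct value $\lambda_k>s$. For the latter indices, put $\xi_k=(\lambda_k^2-s^2)^{1/2}$. Given $\xi\in[0,1]$, (G) provides a $\lambda_k$ that exceeds $(\xi^2+s^2)^{1/2}$ by less than $7/n$. Then $0<\xi_k-\xi\le\sqrt{21/n}\le s^2$. So Lemma 3 applies with $R=\lfloor1/(24\mu)\rfloor$.

Take $g_0^2=\mu$ and $g_k^2=v_{\xi_k}\xi_k^2/\lambda_k^2$. With $z=t+s$ we have $\lambda_k^2+t^2+\mu t=\xi_k^2+z^2$. Partial fractions and $F(s)=1$ give
$$\Phi(t)=\frac{\mu}{t+\mu}+t\,\frac{zF(z)-sF(s)}{z^2-s^2}=\frac{s+zF(z)}{s+z}.$$
Thus $\Phi\le1$, with equality exactly at $t=s_j-s$ for $2\le j\le R$. The kernel of $\Lambda$ is one more line of equality, since $g_0^2=\mu$. The first $R-1$ lines remain independent after coordinate 0 is deleted, again by the Cauchy determinant, so all $R$ lines are independent. Lemma 4 applies. ∎

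### Inputs of Larger Rank

We use the converse of Cauchy interlacing (Fan and Pall 1957). Let $A$ and $B$ be real symmetric of orders $R+k$ and $R$, with increasingly ordered eigenvalues $\alpha_j$ and $\beta_j$. If $\alpha_j\le\beta_j\le\alpha_{j+k}$ for all $j\le R$, then $B=U^TAU$ for a real $U$ with $U^TU=I$.

**Lemma 6.** *Let $T\in\mathbb R^{R\times R}$ have distinct positive eigenvalues, and singular values $y_1\le\dots\le y_R$. Let $J$ be a set of $R+k$ indices whose values $\lambda_i$, listed as $x_1\le\dots\le x_{R+k}$, satisfy $x_j<y_j<x_{j+k}$ for all $j\le R$. Then some real $Y$ supported on $J\times J$ satisfies*
$$\operatorname{rank}P_\mu(Y)=R,\qquad\operatorname{rank}Y\le\operatorname{rank}(T+T^T+\mu I)+2k .$$

*Proof.* Write $T=E^{-1}\Delta E$ with $E$ real and $\Delta$ positive diagonal. Put $\Sigma=\eta E^TE$ and $T'=T-\Sigma/2$. For small $\eta>0$, the matrix $S=\Sigma T'=\eta E^T\Delta E-\Sigma^2/2$ is symmetric positive definite, and $T'$ still satisfies the interlacing hypothesis. So there is a real $U$, with orthonormal columns supported on $J$, such that $U^T\Lambda^2U=T'T'^T$.

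Let $X=U\Sigma U^T$ and $W=\Lambda U\Sigma S^{-1}U^T$. Since $S^2=\Sigma T'T'^T\Sigma$, we have $W^TW=UU^T$ and $\langle W,\Lambda X\rangle=\operatorname{tr}S=\|\Lambda X\|_*$. Thus $W$ is a subgradient of the nuclear norm at $\Lambda X$. Hence $X=P_\mu(Y)$ for
$$Y=X+\Lambda W+W^T\Lambda+\mu UU^T .$$
Finally, $U^T\Lambda WU=T'T'^T\Sigma S^{-1}=T'$, so $U^TYU=T+T^T+\mu I$. The range of $U$ has codimension $k$ in $\mathbb R^J$, which gives the bound on $\operatorname{rank}Y$. ∎

**Lemma 7.** *Let $0<\mu\le1/2$, $m=\lfloor1/\mu\rfloor$, and let $b\ge1$ be an integer.*

*(i) If $\mu^3/4\ge7b/n$, some real $Y$ of rank at most $5b$ has $\operatorname{rank}P_\mu(Y)=bm$.*

*(ii) If $(\mu^4/128)^{1/\mu}\ge7b/n$, some real centered $Y$ of rank at most $3b$ has $\operatorname{rank}P_\mu(Y)=bm$.*

*Proof.* Let $B$ be the $m\times m$ matrix with entries $\mu$ strictly above the diagonal and zeros elsewhere. Its singular values are 0 and
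$$z_j=\mu/d_j,\qquad d_j=2\sin\frac{(2j-1)\pi}{4m-2},\qquad1\le j<m.$$
Indeed, deleting its zero row and zero column leaves $\mu$ times the inverse of the square bidiagonal difference matrix, whose singular values are the $d_j$. We have $\mu/2<z_j<1$ and, for $j\le m-2$,
$$d_{j+1}-d_j=4\cos\frac{j\pi}{2m-1}\,\sin\frac{\pi}{4m-2}\ge\frac3{m^2}.$$
So the numbers $0,\mu/4,z_1,\dots,z_{m-1}$ are pairwise at least $\gamma=\mu^3/4$ apart.

Given $\epsilon_1,\dots,\epsilon_m>0$, put $a_i=\sqrt{\mu+2\epsilon_i}$. Let $B(\epsilon)$ be upper triangular, with diagonal entries $\epsilon_i$ and entries $a_ia_j$ for $i<j$. Then
$$B(\epsilon)+B(\epsilon)^T+\mu I=aa^T.\tag{13}$$

(i) Place $b$ copies of $B$ on the diagonal, and link them by putting $\mu/4$ in positions $(im,im+1)$ for $1\le i<b$. Each link occupies a row and a column that were zero. The singular values are therefore 0 once, $\mu/4$ with multiplicity $b-1$, and each $z_j$ with multiplicity $b$. The links thus allow a single kernel vector to serve all $b$ blocks.

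Obtain $T$ by replacing the blocks with matrices $B(\epsilon)$ whose $bm$ diagonal entries are distinct and small. By (13), $\operatorname{rank}(T+T^T+\mu I)\le b+2(b-1)$.

Using (G), let $J$ consist of 0 and of $b$ indices with $\lambda_i\in(w,w+\gamma)$ for each $w\in\{0,\mu/4,z_1,\dots,z_{m-1}\}$. Then $|J|=bm+k$ with $k=b+1$. For small enough diagonal entries, $x_j<y_j<x_{j+k}$ for all $j$; here $y_1>0=x_1$ because $T$ is invertible. Lemma 6 gives $\operatorname{rank}Y\le3b-2+2(b+1)=5b$.

(ii) Put $\epsilon_0=\gamma/(16m)$. Let $T$ be the direct sum, without links, of $b$ matrices $B(\epsilon)$ whose $bm$ diagonal entries are distinct and lie in $[\epsilon_0,2\epsilon_0]$. Each block is within $4m\epsilon_0=\gamma/4$ of $B$ in spectral norm. It has norm at most 2 and determinant at least $\epsilon_0^m$. Its smallest singular value is therefore at least
$$(\epsilon_0/2)^m\ge(\mu^4/128)^{1/\mu}\ge7b/n>\lambda_b.$$
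In particular, $\gamma/4\ge7b/n$.

Using (G), let $J$ consist of $1,\dots,b$ and of $b$ indices with $\lambda_i\in(w+\gamma/4,w+3\gamma/4)$ for each $w\in\{0,z_1,\dots,z_{m-1}\}$. The $m+1$ groups of $b$ values $x_j$ alternate with the $m$ groups of $b$ singular values of $T$. So Lemma 6 applies with $k=b$, and (13) gives $\operatorname{rank}Y\le3b$. Since $0\notin J$, the matrix $Y$ is centered. ∎

### Lower Bounds in Theorems 2 and 3

We choose real input slices and use the same one at $l$ and $n-l$, so that the input tensor is real.

Each of the three maxima is at least $r$. To see this, take every slice to be 7 times a coordinate projection of rank $r$, avoiding index 0 when $r<n$. The output slice then has $r$ diagonal entries $7-2\lambda_k-\mu>0$. We may therefore assume that $n/r$ exceeds a large absolute constant.

*Proof of (6).* Let $s^2=7r/n$. By (G), each interval $((i-1)s^2,is^2)$ with $1\le i\le\lceil s^{-2}\rceil$ contains $r$ distinct values $\lambda_k$. Distributing them gives $r$ disjoint index sets that satisfy Lemma 5(i). Use the direct sum of the resulting rank-one inputs as slice 0, and set the other slices to zero. The output has tubal rank at least $r\lfloor1/(48s)\rfloor\gtrsim\sqrt{rn}$.

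For the average ranks, note that $4l/n\le\mu_l\le2\pi l/n$ for $l\le n/2$. Hence, whenever $a\ge1/n$ is below a small absolute constant,
$$\frac1n\sum_{l:\ a\le\mu_l\le1/24}\frac1{\mu_l}\gtrsim\log\frac1a.\tag{14}$$

*Proof of (7).* Take $a=5(r/n)^{1/4}$. Every slice with $a\le\mu_l\le1/24$ admits an input of rank at most $r$ whose output has rank $\gtrsim r/\mu_l$. For $r\le4$ this is Lemma 5(ii), and for $r\ge5$ it is Lemma 7(i) with $b=\lfloor r/5\rfloor$. By (14), the average rank is $\gtrsim r\log(2n/r)$.

*Proof of (8).* Take $L=\log(16n/r)$, $a=L^{-1/2}$ and $b=\lfloor r/3\rfloor$. For $a\le\mu\le1/24$ and large $L$,
$$(\mu^4/128)^{1/\mu}\ge\exp\big(-\sqrt L\,\log(128L^2)\big)\ge112e^{-L}=7r/n .$$
So Lemma 7(ii) gives, in each of these slices, a centered input of rank at most $r$ whose output has rank $\gtrsim r/\mu_l$. By (14), the average rank is $\gtrsim r\log L$. ∎
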